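# Circular local likelihood with sums of squares: how bad can a local maximum be?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study local likelihood density estimation on the $d$-torus, with von Mises weights, when the local model is a sum of $r$ squared moduli of trigonometric polynomials. We ask how far a local maximum of the likelihood can fall short, in the worst case over samples, degrees and concentrations. On the circle every local maximum is global. For $d\ge2$ this fails for every fixed $r$. Against the best fit of half the degree, the worst shortfall is $\exp(-r^{1/d+o(1)})$. Thus order $(\log 1/\varepsilon)^d$ squares suffice for shortfall $\varepsilon$, and are necessary up to a power of $\log\log 1/\varepsilon$. If the relative difference between the two degrees is below a constant times $r^{-1/d}$, the worst shortfall decays only polynomially in $r$. The lower bounds use specially constructed samples. For random samples from any density, we bound the Hellinger risk of an estimator obtained by averaging arbitrary local maxima.

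**Keywords** Burer–Monteiro factorization · Circular data · Density estimation · Local maxima · Non-negative trigonometric sums · von Mises density

**Mathematics Subject Classification** 62G07 · 62H11 · 90C26

## 1 Introduction

An observation made of $d$ angles is a point of the torus $\mathbb T^d=[-\pi,\pi)^d$. Wind directions give an example with $d=1$, and the dihedral angles of a protein backbone give one with $d=2$.

Local likelihood estimates a density by fitting a parametric family under a kernel weight (Hjort and Jones 1996; Loader 1996). Di Marzio et al. (2018) developed it on the torus with a log-polynomial family. They closed by proposing a different family, the non-negative trigonometric sums of Fernández-Durán (2004) and Fernández-Durán and Gregorio-Domínguez (2016), whose members are squared moduli of trigonometric polynomials. They named two obstacles: the likelihood has many local maxima, and there is no asymptotic theory.

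A standard remedy for the first obstacle is to use a sum of $r$ squares, which is the factorization of Burer and Monteiro (2003). For smooth semidefinite programs with generic costs, spurious optima disappear once $r$ is about the square root of the number of constraints (Boumal et al. 2020). This is essentially sharp (Waldspurger and Waters 2020), and genericity is needed (O'Carroll et al. 2022). At smaller ranks, guarantees of order $1/r$ are known for Max-Cut type problems (Montanari 2016; Mei et al. 2017).

The closest work concerns least-squares fitting of sums of squares. Legat et al. (2023) proved that two real squares leave no spurious second-order point in one variable. Blekherman et al. (2024) characterized spurious points on general varieties, and showed that they can persist at high rank. Their results concern existence rather than the amount lost. For likelihoods, Friedman et al. (2025) counted the local maxima of squared linear models with real coefficients.

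In the present paper we determine how much can be lost. Compare a local maximum of degree $M$ with the best fit of degree at most $(1-\delta)M$. Let $\Delta_d(r,\delta)$ be the largest possible shortfall in normalized log-likelihood. We prove that $\Delta_1=0$ and that, for $d\ge2$, $r\ge2$ and $0\le\delta\le1/2$,

$$(2r)^{-Cr^{1/d}}\le\Delta_d(r,\delta)\le Ce^{-c\delta r^{1/d}},\qquad\text{while}\quad \Delta_d(r,\delta)\ge(2r)^{-C}\ \text{ if }\ \delta\le cr^{-1/d}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$, unless stated otherwise. The lower bounds are attained at true local maxima. They identify the exponent $1/d$ and, up to a logarithm, the difference in degree at which decay becomes faster than polynomial.

Section 2 presents the model and Sect. 3 the results on local maxima. Section 4 gives a risk bound, which addresses the second obstacle. Section 5 lists what remains open. Proofs are in the Appendix.

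## 2 The model

Integrals over the torus use the uniform probability measure, and $\mu(u)$ means $\int u\,d\mu$. Put $z_j=e^{ix_j}$. Let $V_M$ be the space of complex polynomials in $z_1,\dots,z_d$ of degree at most $M$ in each variable. Let $\mathcal T_M$ be the space of real trigonometric polynomials with frequencies in $[-M,M]^d$.

For $P\in V_M^r$ the local model is $|P|^2=\sum_{j\le r}|P_j|^2\in\mathcal T_M$. The case $r=1$ is the family of Fernández-Durán. We write $\mathcal S_M$ for the closed convex cone obtained by allowing any number of squares.

The weight is $K(x)=\prod_j e^{\kappa_j\cos x_j}/I_0(\kappa_j)$, with $\kappa_j\ge0$. Given a sample $X_1,\dots,X_n$ and a point $\theta$, set

$$\lambda(dx)=K(x-\theta)\,dx,\qquad \mu=\frac1n\sum_{i=1}^nK(X_i-\theta)\,\delta_{X_i},\qquad \mathcal L(g)=\mu(\log g)-\lambda(g).$$

This is the criterion of Di Marzio et al. (2018), divided by $n$. Taking $\kappa=0$ gives ordinary maximum likelihood.

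A *local maximum* is a local maximizer of $P\mapsto\mathcal L(|P|^2)$ on $V_M^r$ with finite value, where $M\ge1$. A *second-order point* has finite value, zero gradient and negative semidefinite Hessian. Every local maximum is a second-order point. Differentiation along the ray through $P$ shows that a second-order point satisfies

$$\lambda(|P|^2)=\mu(1).\tag{1}$$

The *shortfall of $P$ at degree $m\le M$* is

$$\frac1{\mu(1)}\sup_{g\in\mathcal S_m}\{\mathcal L(g)-\mathcal L(|P|^2)\}_+.$$

We define $\Delta_d(r,\delta)$ as its supremum over all $M$, all $m\le(1-\delta)M$, all $\kappa$ and $\theta$, all finite samples, and all local maxima in $V_M^r$.

## 3 Local maxima

### 3.1 A single square

**Theorem 1** *Let $d=1$. For every $r\ge1$, $M$, $\kappa$ and sample, each local maximum maximizes $\mathcal L$ over $\mathcal S_M$.*

This is a likelihood counterpart, for local maxima, of the theorem of Legat et al. (2023). On the circle the many maxima are therefore harmless. With two angles they are not, even when the model is correct.

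**Proposition 1** *Let $d\ge2$, $M\ge2$ and $r=1$, and fix $\kappa$ and $\theta$. There is a strictly positive density $f=|P_0|^2$, $P_0\in V_M$, with the following property. For independent observations from $f$, almost surely for all large $n$, there are $2^M-2$ local maxima, distinct up to phase, whose fitted functions converge to limits other than $f$.*

### 3.2 Several squares

The next theorem shows that adding squares does not remove bad maxima, even when the competitor has a much smaller degree.

**Theorem 2** *Let $d\ge2$, $r\ge1$ and $\kappa=0$.*

*(a) For all integers $M\ge m\ge Cr^{1/d}$ there are a sample and a local maximum in $V_M^r$ whose shortfall at degree $m$ is at least $(2rM/m)^{-Cr^{1/d}}$.*

*(b) For some $M\le Cr^{1/d}$ there are a sample and a local maximum in $V_M^r$ whose shortfall at degree $M-2$ is at least $(2r)^{-C}$.*

*In both cases, if $r\ge2$, the better fit can itself be taken to be a sum of $r$ squared moduli.*

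In both constructions $P$ vanishes on a connected union of hyperplanes. Each of its $2r$ real components is assigned a point of this set at which it alone has a nonzero derivative. A small change of $P$ can raise the likelihood only by moving some component away from zero at its own point. That move changes the slope of $|P|^2$, and costs at least as much as it gains. On the circle a finite zero set cannot link these points together.

The following bound goes in the other direction and is uniform in the data, the degree and the concentrations.

**Theorem 3** *Let $d\ge1$, $r\ge2$, $0\le m\le M$ and $\delta=1-m/M$. Put*

$$\varepsilon=\min\Big\{\log\frac r{r-1},\ Ce^{-c\delta r^{1/d}}\Big\},$$

*or $\varepsilon=0$ if $r>(M+1)^d$. Let $P\in V_M^r$ be a second-order point, for any sample and any $\kappa$. Then there is a function $T\ge0$ on the sample such that*

$$\mu(T)\le\varepsilon\mu(1),\qquad \mu\big(e^{-T}g_*/|P|^2\big)\le\lambda(g_*)\quad\text{for all }g_*\in\mathcal S_m.\tag{2}$$

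*In particular, the shortfall of $P$ at degree $m$ is at most $\varepsilon$.*

Taking $M=2m$ in Theorem 2(a), and combining the two theorems, gives our main conclusion.

**Corollary 1** *Let $d\ge2$ and $r\ge2$.*

*(i) For fixed $\delta\in(0,1/2]$ we have $\Delta_d(r,\delta)=\exp(-r^{1/d+o(1)})$ as $r\to\infty$. For small $\varepsilon$, the inequality $\Delta_d(r,\delta)\le\varepsilon$ holds if $r\ge C(\delta^{-1}\log1/\varepsilon)^d$, and holds only if*

$$r\ge c\Big(\frac{\log1/\varepsilon}{\log\log1/\varepsilon}\Big)^d.$$

*(ii) If $\delta\le cr^{-1/d}$, then $(2r)^{-C}\le\Delta_d(r,\delta)\le1/(r-1)$. If $\delta r^{1/d}/\log r\to\infty$, then $\Delta_d(r,\delta)$ decays faster than every power of $r$.*

**Remark 1** Part (ii) includes $\delta=0$. Worst-case accuracy $\varepsilon$ at the *same* degree needs a number of squares polynomial in $1/\varepsilon$. Fitting at twice the degree reduces this to a power of $\log1/\varepsilon$.

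## 4 Accuracy

Choose a second-order point $P_\theta$ for each $\theta$, measurably in $\theta$ and the data. We average the fitted functions, as He and Huang (2009) do in regression:

$$\hat f(x)=\int K(x-\theta)\,|P_\theta(x)|^2\,d\theta.$$

By (1), $\hat f$ integrates exactly to one, so no normalization step is needed. Write $H_\theta^2(a,b)=\lambda((\sqrt a-\sqrt b)^2)$.

**Theorem 4** *Let $X_1,\dots,X_n$ be independent with an arbitrary density $f$. Let $r,m,\varepsilon$ be as in Theorem 3, and put $D=(2M+1)^d$. Then*

$$\mathrm E\int\big(\sqrt f-\sqrt{\hat f}\big)^2\le C\Big\{\int\inf_{g\in\mathcal S_m}H_\theta^2(f,g)\,d\theta+\frac{K(0)D\log D}n+\varepsilon\Big\}.$$

*If $d=1$ and each $P_\theta$ is a local maximum, this holds for every $r\ge1$ with $m=M$ and $\varepsilon=0$.*

**Remark 2** Suppose that $\sqrt f$ lies in a Hölder ball of smoothness $\beta$. The density may vanish, and constants may now depend on the ball. Take $M=2m$.

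- Let $m=\lceil\beta\rceil$, $r=(M+1)^d+1$ and $\kappa_j=\kappa=n^{2/(2\beta+d)}$. Matching the Taylor polynomial of $\sqrt f$ at $\theta$ makes the first term $O(\kappa^{-\beta})$, and $K(0)=O(\kappa^{d/2})$. The risk has the minimax order $n^{-2\beta/(2\beta+d)}$.
- Let $\kappa=0$, $m\asymp(n/\log n)^{1/(2\beta+d)}$ and $r=\lceil C\log^dn\rceil$. By Jackson's theorem the risk is $O((\log n/n)^{2\beta/(2\beta+d)})$.

## 5 Discussion

The difficulty anticipated by Di Marzio et al. (2018) depends on the dimension. It is absent on the circle. On the torus, the two sides of Corollary 1(i) differ by a factor $\log r$ in the exponent, and we have not closed this gap. Nor have we found the exact power of $r$ in part (ii), or the exact dependence on $\delta$ between the two regimes.

The samples in Theorem 2 are designed, may be large, and may contain ties. They show that no better guarantee holds for all data, but do not show that such maxima are typical. Whether a bounded $r\ge2$ suffices for random samples from a smooth positive density remains open.

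## Appendix

### Proof of Theorem 1

We first show that if non-negative $u_t\in\mathcal T_M$ converge to $|p|^2$, with $p\in V_M$, then along a subsequence $u_t=|p_t|^2$ with $p_t\to p$.

By the Fejér–Riesz theorem $u_t=|q_t|^2$ with $q_t\in V_M$, and the claim is clear if $p=0$. Otherwise write $q_t=c_t\prod_{j=1}^M(a_{jt}z+b_{jt})$ with $|a_{jt}|^2+|b_{jt}|^2=1$. Pass to a subsequence along which all these numbers converge, with limit polynomial $q$.

Since $|q|=|p|$ on the circle, the zeros of $p$ and $q$ on the Riemann sphere agree up to reflection in the circle. So $p$ is obtained from $q$ by a constant phase and by replacing some factors $az+b$ with $\bar bz+\bar a$. The same operations turn $q_t$ into the required $p_t$.

Now suppose that $\mathcal L(g_*)>\mathcal L(|P|^2)$ for some $g_*\in\mathcal S_M$. Apply the claim to $(1-t)|P_1|^2+tg_*$ as $t\downarrow0$, and multiply the other components by $\sqrt{1-t}$. This gives $P_t\to P$ with $|P_t|^2=(1-t)|P|^2+tg_*$. By concavity $\mathcal L(|P_t|^2)>\mathcal L(|P|^2)$, so $P$ is not a local maximum. $\square$

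### Proof of Proposition 1

Put $w=z_1\cdots z_d$, and let $P^*\in V_M$ be the polynomial equal to $w^M\bar P$ on the torus. Fix distinct $a_1,\dots,a_M\in(0,1)$. For $S\subset\{1,\dots,M\}$ let

$$P_S=b\prod_{j\in S}(w-a_j)\prod_{j\notin S}(1-a_jw).$$

All the $|P_S|^2$ equal one positive function $g_0$, which the constant $b>0$ makes a density.

Suppose that $\operatorname{Re}(\bar P_SQ)=0$, that is, $P_S^*Q+P_SQ^*=0$. As $P_S$ and $P_S^*$ are coprime, $P_S$ divides $Q$, and by degrees $Q$ is an imaginary multiple of $P_S$. When $f=g_0$, the population criterion $\lambda(f\log|P|^2-|P|^2)$ is stationary at $P_S$, with Hessian $-4\lambda((\operatorname{Re}\bar P_SQ)^2/g_0)$. It therefore has $2^M$ maxima that are nondegenerate modulo phase. They persist for $f$ near $g_0$, by the implicit function theorem.

For $d\ge2$, irreducible polynomials are dense in $V_M$ (Hayes and McClellan 1982). Choose an irreducible $P_0$ near $P_\emptyset$, of degree $M$ in each variable, with $f=|P_0|^2$ a density. If $|P|^2=f$ then $PP^*=P_0P_0^*$, so $P$ is a constant multiple of $P_0$ or $P_0^*$. Hence at most two of the $2^M$ maxima give $f$.

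Near each $P_S$ the sample criterion and its first two derivatives converge uniformly, almost surely. So each population maximum is a limit of sample local maxima. $\square$

### Proof of Theorem 2

Following Blekherman et al. (2024, Theorem 1.4), we look for a functional that annihilates the multiples of $P$ and has the wrong sign on some square. The first lemma turns such a functional into a sample, with an explicit shortfall. Let $G_N$ be the grid of points whose coordinates are odd multiples of $\pi/N$.

**Lemma 1** *Let $\kappa=0$, $P\in V_M^r$, $g=|P|^2$, $N>2M$ and $\Gamma\ge1$. Let $\nu$ be a finite signed measure carried by the zeros of $P$, and let $g_0\in\mathcal T_M$ satisfy $0\le g_0\le1$. Suppose that*

*(i) $\nu(|P'|^2)\le\Gamma\int(|P'|^2-g)^2$ for all $P'\in V_M^r$ near $P$;*

*(ii) $\sum_{k\in[-M,M]^d}|\nu(e^{ik\cdot x})|\le\Gamma$;*

*(iii) $1/\Gamma<g<\Gamma$ on $G_N$;*

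*(iv) $\nu(g_0)\ge1/\Gamma$.*

*Then there are a sample and $a,t>0$ such that $\sqrt aP$ is a local maximum and*

$$\mathcal L(a(g+tg_0))-\mathcal L(ag)\ge\Gamma^{-8}/256.$$

*Proof* By (ii) there is $\rho\in\mathcal T_M$ with $|\rho|\le\Gamma$ and $\nu(u)=\int\rho u$ on $\mathcal T_M$. Put $h=1/(8\Gamma^2)$, and let $\sigma_0$ be $1+h\rho$ times the uniform distribution on $G_N$. That distribution integrates $\mathcal T_{2M}$ exactly, so

$$\sigma_0(u)=\int u+h\nu(u),\qquad u\in\mathcal T_M.\tag{3}$$

With $a=1/\int g>1/\Gamma$, the measure $ag\sigma_0$ is a probability measure.

We modify it to have rational weights. On $\mathcal O=\{1/\Gamma<g<\Gamma\}$ let $\Phi(x)$ be the functional $u\mapsto u(x)/g(x)$. It lies in the affine space $\mathcal H=\{\varphi\in\mathcal T_M^*:\varphi(g)=1\}$. The set $\Phi(G_N)$ spans $\mathcal H$ affinely, because no nonzero $u\in\mathcal T_M$ vanishes on $G_N$.

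If $u/g$ is locally constant on $\mathcal O$, then $u$ is a multiple of $g$. So the partial derivatives of $\Phi$ span the direction space of $\mathcal H$. Hence there are $y_1,\dots,y_k\in\mathcal O$ at which $(y_i)\mapsto k^{-1}\sum_i\Phi(y_i)$ is a submersion into $\mathcal H$.

Give these points equal small rational weights, and adjust the weights on $G_N$ slightly so that the total mass and the integral of $\Phi$ are unchanged. Then replace the weights on $G_N$ by nearby rationals with the same sum, and compensate by moving the $y_i$. The result is the empirical measure $\mu$ of a sample in $\mathcal O$. The measure $\sigma=\mu/(ag)$ satisfies (3), as well as $\sigma(1)\le2$ and $\sigma(u^2)\ge\frac12\int u^2$ on $\mathcal T_M$.

For $g'\in\mathcal T_M$ positive on the sample,

$$\mathcal L(ag')-\mathcal L(ag)=a\Big\{\sigma\big(g\log(g'/g)\big)-\int(g'-g)\Big\}.$$

Take $g'=|P'|^2$ with $P'$ near $P$, and use $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$. The braces are at most $h\nu(g')-(8\Gamma)^{-1}\int(g'-g)^2$, which is non-positive by (i).

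Now take $g'=g+tg_0$, and use $\log(1+v)\ge v-v^2/2$ for $v\ge0$. The braces are at least $th/\Gamma-t^2\Gamma$, which equals $\Gamma^{-7}/256$ at $t=h/(2\Gamma^2)$. $\square$

In each construction we divide all members of $V_M^r$ by one fixed monomial, which leaves their moduli unchanged. We identify $\mathbb C^r$ with $\mathbb R^A$, for an index set $A$ of size $2r$. Each $P'$ then becomes a family $(u_\alpha)_{\alpha\in A}$ of real trigonometric polynomials. We call the polynomials that arise in this way *admissible*.

**Lemma 2** *For $\alpha\in A$, let $U_\alpha$ be a probability measure on finitely many points, at each of which $P=0$ and $\partial_1P$ is a multiple of the unit vector $e_\alpha$ of length at least $\gamma>0$. Suppose that, for some positive measure $\tau'$ and constant $B'$,*

$$\nu(u^2)\le3U_\alpha(u^2)-\tau'(u^2),\qquad U_\alpha(u^2)\le B'\tau'(u^2)\tag{4}$$

*for all $\alpha$ and all admissible $u$. Then for $P'$ near $P$, with $g'=|P'|^2$ and $g=|P|^2$,*

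$$\nu(g')\le3\gamma^{-2}\sum_\alpha U_\alpha\big((\partial_1(g'-g))^2\big).$$

*Proof* On the support of $U_\alpha$ we have $\partial_1g=0$, while $\partial_1g'=2\langle P',\partial_1P\rangle+o(1)|P'|$ as $P'\to P$. So there $u_\alpha^2\le\gamma^{-2}(\partial_1(g'-g))^2+o(1)g'$. Apply the first inequality of (4) to each $u_\alpha$ and sum. By the second inequality, the $o(1)$ terms are absorbed by $-\tau'(g')$. $\square$

Let $s=\max\{3,\lceil(2r)^{1/d}\rceil\}$, and let $A$ consist of the first $2r$ elements of $\{1,\dots,s\}^d$ in lexicographic order.

**Part (a).** Assume $m\ge4s$, and put $L=\lfloor m/(4s)\rfloor$. Let $b$ be the even integer with $2M/L<b\le2M/L+2$, so that $8s<b\le17sM/m$. Put $\eta=1/(8db^{d+2})$. Define $P=(p_\alpha)$ by $p_\alpha(x)=F_\alpha(Lx)$, where

$$F_\alpha(y)=\sin y_2\,\prod_{i=1}^s\sin(y_1-i\eta)\ \prod_{j=1}^d\ \prod_{\substack{1\le i\le s\\ i\ne\alpha_j}}\sin(y_j-i\eta).$$

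These have degree at most $2sL\le m/2$. The monomial is $(z_1\cdots z_d)^{2sL}$. Thus $|P|^2\in\mathcal S_m$, and admissible polynomials lie in $\mathcal T_M$.

Let $W_y$ be the uniform distribution on the $L^d$ solutions of $Lx=y$, and put $U_\alpha=W_{\eta\alpha}$. On its support $P=0$, and $\partial_1p_\beta=0$ unless $\beta=\alpha$. Moreover $|\partial_1p_\alpha|$ is $L$ times a product of at most $(d+1)s$ sines, each of modulus at least $\eta/2$. So we may take $\gamma=L(\eta/2)^{(d+1)s}$.

Every $F_\alpha$ vanishes on the $s+1$ hyperplanes $\{y_2=0\}$ and $\{y_1=i\eta\}$, $1\le i\le s$. For such a hyperplane $H$, let $\tau_H$ be the average of $W_y$ over $y\in H$. Let $\tau$ be the mean of the $\tau_H$, and set

$$\nu=W_0-\tau/2.$$

A residue class modulo $L$ has at most $b$ elements in $[-M,M]$. Grouping frequencies by residue and using the Cauchy–Schwarz inequality gives, for $w\in\mathcal T_M$,

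$$W_y(w^2)\le b^d\int w^2,\qquad W_y(w^2)\le b^{d-1}\tau_H(w^2)\quad(y\in H).\tag{5}$$

Let $y,y+v\in H$ with $|v|_1\le ds\eta$, and put $w=u(\cdot+v/L)-u$. Parseval's identity along $H$ gives $\tau_H(w^2)\le(b|v|_1)^2\tau_H(u^2)$. Also $\tau_H\le b\tau$. By (5),

$$\big|W_{y+v}(u^2)^{1/2}-W_y(u^2)^{1/2}\big|\le W_y(w^2)^{1/2}\le db^{d/2+2}\eta\,\tau(u^2)^{1/2}\le\tfrac18\tau(u^2)^{1/2}.$$

Go from $0$ to $(\eta\alpha_1,0,\dots,0)$ inside $\{y_2=0\}$, and then to $\eta\alpha$ inside $\{y_1=\eta\alpha_1\}$. The two steps give $W_0(u^2)\le2U_\alpha(u^2)+\tau(u^2)/8$. Together with (5), this proves (4) with $\tau'=3\tau/8$.

We can now check the conditions of Lemma 1.

(i) Lemma 2, (5) and Bernstein's inequality give the constant $6rb^dM^2\gamma^{-2}\le b^{Cs}$.

(ii) The Fourier coefficients of $\nu$ vanish off $L\mathbb Z^d$, so the sum is at most $2b^d$.

(iii) Take $N=bL$. On $G_N$ the coordinates of $Lx$ are odd multiples of $\pi/b$. Since $b$ is even and $s\eta\le\pi/(2b)$, every sine factor has modulus at least $1/b$. So $b^{-2(d+1)s}\le g\le2r$.

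(iv) Take $g_0=1$, for which $\nu(g_0)=1/2$.

Lemma 1 applies with $\Gamma=b^{Cs}$, and $g+t\in\mathcal S_m$. This proves (a).

**Part (b).** Let $\ell$ be the smallest odd integer with $\ell\ge C_0s$, where $C_0\ge12$ is chosen below. Put $k=3\ell$ and $M=2k+2$. The monomial is $(z_1\cdots z_d)^{k+1}$, so admissible polynomials lie in $\mathcal T_{k+1}$. With $\xi_\alpha=2\pi\alpha/\ell$ and $D_\ell(t)=\sin(\ell t/2)/(\ell\sin(t/2))$, define

$$p_\alpha(x)=\sin(\ell x_1)\sin(3x_2)\prod_jD_\ell(x_j-\xi_{\alpha,j}),\qquad q(x)=\prod_j\cos(kx_j).$$

All have degree at most $k$, so $g+tq^2\in\mathcal S_{M-2}$. At $\xi_\alpha$ we have $P=0$ and $\partial_1P=\ell\sin(3\xi_{\alpha,2})e_\alpha$. We take $U_\alpha=\delta_{\xi_\alpha}$ and $\gamma=1$.

We need an interpolation formula in one variable. Let $Y=\{0,\pm2\pi/3\}$, and let $Z$ be the set of $2k$ zeros of $\cos kt$. For $u$ of degree at most $k+1$, put

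$$R(t)=\sum_{\zeta\in Z}u(\zeta)\,\frac{\sin(k(t-\zeta))\cot((t-\zeta)/2)}{2k}.$$

Then $R$ has degree at most $k$, agrees with $u$ on $Z$, and satisfies $|R|\le\sum_Z|u|$. So $u-R=w\cos kt$ with $w$ of degree at most one. Interpolate $w$ on $Y$, where $\cos kt=1$. At any $t$ with $\cos kt=1$ we obtain

$$\Big|u(t)-\sum_{y\in Y}\frac{1+2\cos(t-y)}3\,u(y)\Big|\le4\sum_{\zeta\in Z}|u(\zeta)|.$$

Apply this at $\xi_\alpha$ to the coordinates in the order $2,1,3,\dots,d$. Let $Z_0$ be the set of points that occur on the right-hand sides, as $\alpha$ ranges over $A$. Then $|Z_0|\le C\ell^{d+1}$.

Each point of $Z_0$ has a coordinate in $Z$, so $q$ vanishes there. Each has either $x_1\in(2\pi/\ell)\mathbb Z$ or $x_2\in Y$, so $P$ vanishes there too. Also $P=0$ and $q=1$ on $Y^d$.

Let $\tau_0$ be counting measure on $Z_0$ and $\tau_1$ the uniform distribution on $Y^d$. The interpolation weights are Lipschitz, and at $t=0$ they select $y=0$. Hence

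$$|u(\xi_\alpha)-u(0)|\le C_1\frac s\ell\,\tau_1(u^2)^{1/2}+C_1|Z_0|^{1/2}\tau_0(u^2)^{1/2},$$

where $C_1$ depends only on $d$. Choose $C_0\ge4C_1$, and set

$$\nu=\delta_0-\tau_1/2-(3C_1^2|Z_0|+1)\tau_0.$$

Then (4) holds with $\tau'=\tau_1/4+\tau_0$, and $\nu(q^2)=1/2$.

Conditions (i) and (ii) of Lemma 1 hold with a constant $\ell^C$. For (i) we use Lemma 2 and $\sup(\partial_1w)^2\le M^2(2M+1)^d\int w^2$ on $\mathcal T_M$. For (iii) take $N=18\ell>2M$. On $G_N$ we have $|\sin\ell x_1|\ge c$, $|\sin3x_2|\ge c/\ell$ and $|D_\ell(x_j-\xi_{\alpha,j})|\ge c/\ell$. So Lemma 1 applies with $g_0=q^2$ and $\Gamma=\ell^C$. Since $\ell\le Cr^{1/d}$, this proves (b).

Finally let $r\ge2$. The first three elements of $A$ differ only in their last coordinate. In either construction, the sum of their $p_\alpha^2$ is one real square times a non-negative trigonometric polynomial in $x_d$. By the Fejér–Riesz theorem it is a sum of two real squares, with no increase in degree. Thus $g+tg_0$ is a sum of $2r$ real squares, that is, of $r$ squared moduli. $\square$

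### Proof of Theorem 3

We take $\theta=0$, and write $\|\cdot\|_\lambda$ for the norm of $L^2(\lambda)$.

**Lemma 3** *For $d=1$, $k\ge1$ and $p\in V_k$,*

$$\kappa\|(z-1)p\|_\lambda^2\le Ck\|p\|_\lambda^2,\qquad \|p'\|_\lambda\le C(k+\sqrt{k\kappa})\|p\|_\lambda.$$

*Proof* The first bound is trivial if $\kappa\le k$. Otherwise let $a=\sqrt{k/\kappa}$, and let $A^2$ be the mean of $|p|^2$ on $[-a,a]$.

The Turán–Nazarov inequality (Nazarov 1993) states that $\sup_I|p|\le(C|I|/|E|)^k\sup_E|p|$ for an interval $I$ and a measurable $E\subset I$. Since $|p|\le\sqrt2A$ on at least half of $[-a,a]$, it gives $|p(x)|\le\sqrt2A\{C(1+|x|/a)\}^k$.

Put $v=1-\cos x$, so that $2x^2/\pi^2\le v\le x^2/2$. Substituting $x=at$,

$$\int|p|^2e^{-\kappa v/2}\le C^kaA^2,\qquad \int|p|^2e^{-\kappa v}\ge ce^{-k/2}aA^2.$$

By Jensen's inequality, the mean of $\kappa v/2$ under the law proportional to $|p|^2\lambda$ is at most $Ck$. As $|z-1|^2=2v$, the first bound follows.

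For the second, let $\varphi_j\in V_j$ be the orthonormal polynomials of $\lambda$. We use the band structure of $\partial_z$ in this basis (cf. Ismail and Witte 2001). Since $z\partial_z=-i\,d/dx$, integration by parts gives

$$\langle\partial_z\varphi_j,\varphi_l\rangle=\langle\varphi_j,z\partial_z(z\varphi_l)\rangle-i\kappa\langle\varphi_j\sin x,z\varphi_l\rangle.$$

The left side vanishes for $l\ge j$. The right side vanishes for $l\le j-3$, because $z\varphi_l\sin x\in V_{l+2}$.

Let $l\in\{j-2,j-1\}$. The first term has modulus at most $j$, because $z\partial_z(z\varphi_l)-(l+1)z\varphi_l\in V_l$. The second has modulus at most $C\sqrt{j\kappa}$, by the first bound. So the matrix of $\partial_z$ on $V_k$ has two nonzero diagonals, with entries at most $k+C\sqrt{k\kappa}$. $\square$

By Fubini's theorem, Lemma 3 holds in each coordinate and for vector polynomials. In particular $\partial_j$ has norm at most $B_j=C(M+\sqrt{M\kappa_j})$ on $V_M^r$.

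**Lemma 4** *For $d=1$, an integer $\Omega\ge1$ and $R\ge0$, there is $\chi\in V_{\Omega-1}$ with $\int|\chi|^2=1$ and $\int_{|x|>R/\Omega}|\chi|^2\le Ce^{-cR}$.*

*Proof* Let $j=\lfloor R/(4\pi)\rfloor$. If $j=0$, take $\chi=1$. Otherwise put $a=\lceil\Omega/j\rceil$ and normalize $\chi_0=\{(1+z+\dots+z^{a-1})/a\}^j$. We have $|\chi_0|\ge2^{-j}$ for $|x|\le1/a$, and $|\chi_0|\le\{\pi/(a|x|)\}^j$ everywhere. As $R/\Omega\ge4\pi/a$, the normalized tail is at most $4\pi\cdot4^{-j}$. $\square$

*Step 1: the second-order condition.* Put $g=|P|^2$ and $\sigma=\mu/g$. The coefficient of $t^2$ in $\mathcal L(|P+tQ|^2)$ is

$$\sigma(|Q|^2)-2\sigma\big((\operatorname{Re}\langle Q,P\rangle)^2/g\big)-\lambda(|Q|^2).$$

Averaging over $Q$ and $iQ$ gives

$$[Q]^2:=\sigma\big(|Q|^2-|\langle Q,P\rangle|^2/g\big)\le\|Q\|_\lambda^2,\qquad Q\in V_M^r.\tag{6}$$

Here $[\cdot]$ is a seminorm on all vector functions, bounded by $\|\cdot\|_\sigma$. Take $Q=qe_j$ and sum over $j$, as in the averaging argument of Mei et al. (2017). This yields

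$$\|q\|_\sigma^2\le\frac r{r-1}\|q\|_\lambda^2\le2\|q\|_\lambda^2,\qquad q\in V_M.\tag{7}$$

So (2) holds with $T=\log\{r/(r-1)\}$, which also settles the case $m=M$.

If $r>(M+1)^d$, some constant unit vector $u$ is orthogonal to every $P(x)$, and $Q=qu$ gives (2) with $T=0$. We may therefore assume that $l=M-m\ge1$ and $r\le(M+1)^d$, so that $l\ge\delta r^{1/d}/2$.

*Step 2: a quadratic partition of unity.* Put $k=\lfloor(r-2)^{1/d}\rfloor$ and

$$\Omega_j=\max\{l,\lfloor c_0l\sqrt{\kappa_j/M}\rfloor\},$$

where $c_0$ is a small constant. Then $\Omega_j\ge c\delta B_j$. Let $H=\{h\in\mathbb T^d:|h_j|\le k/(8dB_j)\text{ for all }j\}$. Lemma 4 gives a product $\chi=\sum_\omega c_\omega z^\omega$, with $0\le\omega_j<\Omega_j$, such that

$$\int|\chi|^2=1,\qquad\int_{H^c}|\chi|^2\le Ce^{-c\delta k}.$$

Fix $q\in V_m$ and put $a_y=q\,\chi(\cdot-y)$. Its degree may exceed $M$, so we approximate it.

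Let $t_\omega$ be the product over $j$ of the Taylor polynomials of $z_j^{\omega_j}$ at $1$ of degree $l-1$. On the torus the $j$th remainder has modulus at most $\epsilon_j=\binom{\Omega_j-1}{l}|z_j-1|^l$. Hence

$$|z^\omega-t_\omega|\le\sum_{S\ne\emptyset}\prod_{j\in S}\epsilon_j,$$

where $S$ ranges over subsets of $\{1,\dots,d\}$.

If $\Omega_j=l$ then $\epsilon_j=0$. Otherwise $l$ applications of Lemma 3 show that multiplication by $\epsilon_j$ scales the $\lambda$-norm of a polynomial of degree at most $m$ in $z_j$ by at most $(e\Omega_j/l)^l(CM/\kappa_j)^{l/2}$. This is at most $2^{-l}$ when $c_0$ is small.

Each $|q|\prod_{j\in S}\epsilon_j$ is the modulus of an element of $V_M$, so (7) applies to it. Put $b_y=q\sum_\omega c_\omega e^{-i\omega\cdot y}t_\omega\in V_M$. Parseval's identity in $y$ gives

$$\int\big(\|a_y-b_y\|_\lambda+\|a_y-b_y\|_\sigma\big)^2dy\le C4^{-l}\|q\|_\lambda^2.\tag{8}$$

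*Step 3: directions almost orthogonal to $P$.* Let $J_y$ be the orthogonal projection of $\mathbb C^r$ onto the orthogonal complement of the derivatives of $P$ at $y$ of total order less than $k$. There are at most $k^d\le r-2$ of these, so $\operatorname{rank}J_y\ge2$. For a unit vector $u$, applying (6) to $b_yu$ gives

$$[a_yu]\le\|a_y\|_\lambda+\|a_y-b_y\|_\lambda+\|a_y-b_y\|_\sigma.$$

Square this, average over an orthonormal basis of the range of $J_y$, and integrate in $y$. By (8) and Minkowski's inequality,

$$\sigma\big(|q|^2(1-E)\big)\le(1+C2^{-l})^2\|q\|_\lambda^2,\tag{9}$$

where

$$E(x)=\int|\chi(x-y)|^2\frac{|J_yP(x)|^2}{g(x)\operatorname{rank}J_y}\,dy\le\frac12.$$

The function $E$ does not depend on $q$.

For $h\in H$, the operator $\mathcal D=h\cdot\nabla$ has norm at most $k/8$ on $V_M^r$, and $e^{-\mathcal D}$ is translation by $-h$. The remainder at $x$ of the Taylor expansion of $P$ about $x-h$ is therefore the value at $x$ of

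$$R_h=e^{-\mathcal D}\sum_{j\ge k}\frac{\mathcal D^j}{j!}P\in V_M^r,\qquad \|R_h\|_\lambda\le e^{k/4}\frac{(k/8)^k}{k!}\|P\|_\lambda\le2^{-k}\|P\|_\lambda.$$

Since $J_{x-h}$ annihilates the Taylor polynomial, $|J_{x-h}P(x)|\le|R_h(x)|$. Using (7) and (1),

$$\mu(E)\le\mu(1)\int_{H^c}|\chi|^2+\int_H|\chi(h)|^2\|R_h\|_\sigma^2\,dh\le Ce^{-c\delta k}\mu(1).$$

*Step 4: conclusion.* Set $T=-\log(1-E)+2\log(1+C2^{-l})$. Since $-\log(1-E)\le2E$ and $k\ge r^{1/d}-3$, we have $\mu(T)\le Ce^{-c\delta r^{1/d}}\mu(1)$. Summing (9) over the squares in $g_*$ gives (2).

Finally $\log(g_*/g)\le T+e^{-T}g_*/g-1$. So (1) and (2) give $\mathcal L(g_*)-\mathcal L(g)\le\mu(T)$. $\square$

### Proof of Theorem 4

Fix $\theta$, write $H=H_\theta$ and $\hat g=|P_\theta|^2$, and fix a strictly positive $g_*\in\mathcal S_m$. Such functions are dense in $\mathcal S_m$. In the case $d=1$ of the statement, Theorem 1 and differentiation along $\hat g+tg_*$ give (2) with $T=0$.

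We use the bounded score of Baraud and Birgé (2018),

$$\psi_g=\frac{\sqrt g-\sqrt{g_*}}{\sqrt g+\sqrt{g_*}}.$$

As a function of $t=g_*/g$, it is at least $(1-t)/4$, and it is $1/4$-Lipschitz in $\log t$. So (1) and (2) give $\mu(\psi_{\hat g})\ge\lambda(\hat g-g_*)/4-\varepsilon\mu(1)/4$.

With $u=\sqrt g$, $v=\sqrt{g_*}$ and $w=\sqrt f-v$,

$$f\psi_g-\frac{g-g_*}4=\psi_g(2vw+w^2)-\frac{(u-v)^2(u+3v)}{4(u+v)}\le9w^2-\frac{(u-v)^2}8.$$

Since $\mathrm E\mu=f\lambda$, it follows that

$$H^2(\hat g,g_*)/8\le9H^2(f,g_*)+(\mu-f\lambda)(\psi_{\hat g})+\varepsilon\mu(1)/4.\tag{10}$$

For $\rho\ge H(f,g_*)$ let $\mathcal B=\{g\in\mathcal S_M:H(g,g_*)\le\rho\}$, and let $Z(\rho)=\sup_{\mathcal B}|(\mu-f\lambda)(\psi_g)|$. Because $\psi_g^2g_*\le(\sqrt g-\sqrt{g_*})^2$, each function $K(\cdot-\theta)\psi_g$ with $g\in\mathcal B$ has second moment at most $4K(0)\rho^2$ under $f$.

These functions form a VC-subgraph class of index at most $CD$. Indeed $\psi_g$ is a monotone function of $g/g_*$, which ranges in a space of dimension $D$ (van der Vaart and Wellner 1996, Lemmas 2.6.15 and 2.6.18).

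We next find a small envelope. (Compton et al. 2026 also use convexity to bound the local complexity of mixtures.) The set $\mathcal B-g_*$ is compact. Choose in it a basis $g_j-g_*$ of its span with maximal determinant. By Cramer's rule every element of $\mathcal B-g_*$ has coordinates in $[-1,1]$. Also

$$\tfrac16\min\{|g/g_*-1|,1\}\le|\psi_g|\le\min\{|g/g_*-1|,1\}.$$

Hence $F=K(\cdot-\theta)\min\{1,6\sum_j|\psi_{g_j}|\}$ is an envelope, with $F\le K(0)$ and $\|F\|_{L^2(f)}\le12D\sqrt{K(0)}\rho$.

Consider a VC-subgraph class of index $V$, with envelope $F\le b$ and second moments at most $\varsigma^2\le\|F\|_2^2$. Corollary 5.1 of Chernozhukov et al. (2014) bounds the expected supremum of its centred sample means by $C(\varsigma\sqrt\Xi+b\,\Xi)$, where $\Xi=Vn^{-1}\log(C\|F\|_2/\varsigma)$. Taking $\varsigma=\min\{2\sqrt{K(0)}\rho,\|F\|_2\}$, we obtain

$$\mathrm EZ(\rho)\le C(\rho\sqrt\Lambda+\Lambda),\qquad\Lambda=K(0)D\log D/n.$$

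The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Theorem 6.20) gives $\|Z(\rho)\|_4\le C(\mathrm EZ(\rho)+K(0)/n)$. With $\rho_0^2=H^2(f,g_*)+\Lambda$, this yields $\|Z(2^j\rho_0)\|_4\le C2^j\rho_0^2$. Using $(Z-a)_+\le Z^4/a^3$,

$$\mathrm E\sup_{g\in\mathcal S_M}\Big\{(\mu-f\lambda)(\psi_g)-\frac{H^2(g,g_*)}{16}\Big\}\le\mathrm EZ(\rho_0)+\sum_{j\ge1}\mathrm E\big(Z(2^j\rho_0)-4^{j-3}\rho_0^2\big)_+\le C\rho_0^2.$$

By (10) and the triangle inequality,

$$\mathrm EH_\theta^2(f,\hat g)\le C\{H_\theta^2(f,g_*)+\Lambda+\varepsilon\lambda(f)\}.$$

Minimize over $g_*$ and integrate over $\theta$, noting that $\int\lambda(f)\,d\theta=1$. Joint convexity of $(\sqrt a-\sqrt b)^2$ gives $\int(\sqrt f-\sqrt{\hat f})^2\le\int H_\theta^2(f,|P_\theta|^2)\,d\theta$, which completes the proof. $\square$
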